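# The switching period governs the performance tradeoff in hierarchical organizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zino, Ye and Anderson found that, in a diffusively coupled hierarchy, fast coordination conflicts with fast response to information entering at the bottom. We determine how far periodic changes of the weights can relax this conflict. Consider a hierarchy of fixed breadth $M$ and large depth $L$, with a fixed input gain and stochastic weights of period $T$. If the bottom-up rate from every frontline node must be at least $e^{-k}M^{-L}$, the best coordination rate has order
$$\min\Big\{1,\ \frac{T+k}{L},\ e^{\Theta(T)}\frac{k^2}{L^2}\Big\}.$$
The upper bound holds for all $T,k\ge1$ and needs no symmetry or reversibility. The matching constructions require $T$ to exceed a constant and $k$ to exceed a constant multiple of $\log L$. We also show that alternating two of the original weight matrices, with a period of order $L$, gives both rates their optimal order. No period of smaller order can do so.

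## 1. Introduction

A hierarchical organization has to align its members, and it has to react to what its lowest members observe. Zino et al. (2026) modeled these tasks by linear consensus on a tree of cliques, with weights $\alpha$ and $\beta$ for information from above and from below. They computed the spectrum for two layers. Using perturbation theory and numerics, they argued that weights favoring one task hinder the other. They left the analysis of deeper hierarchies open.

Their weights are constant in time. An organization can, however, alternate between giving orders and collecting reports. Very slow alternation retains about half of the best rate for each task (Example 1), but each task is then neglected for long stretches. The relevant question is what can be achieved with a given period.

The closest earlier work concerns the design of Markov chains. For a static reversible chain, a spectral gap forces the stationary law to concentrate (Alon and Milman, 1985), which is the origin of bounds of the form $k^2/L^2$. Olesker-Taylor and Zanetti (2021) constructed static chains with a nearly prescribed stationary law and a gap of order $\mathrm{diam}^{-2}$. They also gave a time-varying discrete-time chain that mixes exactly in $2\,\mathrm{diam}$ steps; see also Apers et al. (2017). Adding memory to a chain can turn diffusive motion into ballistic motion (Chen et al., 1999; Diaconis et al., 2000), and periodic driving can imitate nonreversible steady states (Raz et al., 2016). To our knowledge, none of this work determines the best rates at a given period. One obstacle is that, without reversibility, a large eigenvalue gap can coexist with poor expansion (Mehta and Schulman, 2020).

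We make three contributions, all for fixed breadth and input gain and for large depth.

1. We bound the coordination rate of every policy of period $T\ge1$ in terms of $T$ and the bottom-up loss $e^k$, for $k\ge1$ (Theorem 1). The case $T=1$ covers all static stochastic weights.
2. We remove the tradeoff, up to constant factors, by switching the two original parameters with a period of order $L$ (Theorem 2). This order is optimal.
3. For $T$ above a constant and $k\ge C\log L$, we construct node-dependent policies that attain the bound, up to a constant factor and the constant in $e^{\Theta(T)}$ (Theorem 3).

Section 2 describes the network, and Section 3 the dynamics and the problems. Section 4 contains the results, and Section 5 concludes. Three proofs are in the appendices.

## 2. Hierarchical network model

**Notation.** The letters $c,C$ denote positive constants that depend only on $M$ and the input gain $\gamma$, and may change between occurrences. Throughout, $L$ exceeds a constant of this kind. Matrix inequalities are entrywise. The all-ones vector is $\mathbf 1$, and $\rho(\cdot)$ is the spectral radius.

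### 2.1 Hierarchical network structure

We use the graph of Zino et al. (2026). A *unit* is a clique with one leader and $M\ge2$ members. Layer 1 is a single unit. Each member in layer $\ell<L$ is joined by a *bridge* to the leader of a separate unit in layer $\ell+1$, and is called that leader's *parent*.

The *frontline* $F$ consists of the $M^L$ members of layer $L$. The number $N$ of nodes satisfies $M^L\le N\le3M^L$. For a leader $v$, let $U_v$ be its unit, and let $S_v$ consist of $U_v$ and all units below it.

### 2.2 Weighted adjacency matrices

A matrix is *admissible* if it is row-stochastic and supported on edges and self-loops. Zero weights are allowed. A *policy* of period $T$ is a piecewise constant, $T$-periodic family $W(t)$ of admissible matrices.

The matrices $W_{\alpha,\beta}$ of Zino et al. (2026) are admissible. In them, a leader gives weight $\frac1{M+\alpha}$ to each member of its unit and $\frac\alpha{M+\alpha}$ to its parent. A member gives $\frac1{M+\beta}$ to each other node of its unit and $\frac\beta{M+\beta}$ to the leader below it. A missing neighbor is replaced by a self-loop.

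## 3. Dynamics and Problem Formulation

### 3.1 Dynamics

With a constant input $u$ at a node $i\in F$, the state obeys
$$\dot x=(W(t)-I)x+\gamma(u-x_i)e_i,\qquad\gamma>0.$$
Let $P$ be the state transition matrix over one period without the input term. Let $P_i$ be that of the error $x-u\mathbf 1$ with the input term. Ordering eigenvalues by modulus, define the *coordination rate* and the *bottom-up rate* by
$$r=-\frac1T\log|\lambda_2(P)|,\qquad s=\min_{i\in F}\Big(-\frac1T\log\rho(P_i)\Big).$$
For $W\equiv W_{\alpha,\beta}$, these are the two asymptotic rates studied by Zino et al. (2026). All frontline nodes are equivalent in that case. In general we take the worst one, because the source of a report is not known in advance. Replacing $T$ by a multiple changes neither rate.

Let $X_t$ be the random walk with generator $Q(t)=W(-t)-I$, and let $Z_i(t)$ be the time it spends at $i$ up to time $t$. Its transition matrix over a period is $P$, and the Feynman–Kac formula gives
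$$(P_i^j\mathbf 1)_x=\mathbb E_x\,e^{-\gamma Z_i(jT)}.$$
Time reversal maps policies to policies, so we describe every policy in the time order of the walk. We write $\mathbb P_{x,\sigma}$ for the walk started at $x$ at time $\sigma$, with durations measured from $\sigma$.

The walk jumps only at points of a Poisson process of rate one. In particular, *it waits in place until any prescribed phase of the period with probability at least $e^{-T}$*.

Let $\pi(t)$ be a $T$-periodic law of the walk, and $\bar\pi$ its time average.

**Proposition 1.** *Every policy has the following properties.*

(a) *If $P^j\ge(1-\varepsilon)\mathbf 1\nu^\top$ for a probability vector $\nu$, then $r\ge\log(1/\varepsilon)/(jT)$.*

(b) *If $\mathbb E_x[1-e^{-\gamma Z_i(jT)}]\ge\varepsilon$ for all $x$ and all $i\in F$, then $s\ge\varepsilon/(jT)$.*

(c) *We have $r\le2$, and $s\le\gamma\bar\pi_i$ for all $i\in F$. Hence $s\le\gamma M^{-L}$.*

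*Proof.* In (a), $P^j$ acts modulo constants as $\varepsilon$ times a stochastic matrix. In (b), $\|P_i^j\|_\infty\le1-\varepsilon$. For (c), Liouville's formula gives $e^{-NT}\le\det P\le e^{-rT(N-1)}$. Jensen's inequality gives $\pi(0)^\top P_i^j\mathbf 1\ge e^{-\gamma jT\bar\pi_i}$ for every $j$. ∎

### 3.2 Problem formulation

**Example 1 (Slow alternation).** Let one static matrix have coordination rate $r_1$, and another have bottom-up rate $s_2$. Use each for half of the period. Neither half increases $\max x-\min x$ in the autonomous system, or $\|x-u\mathbf 1\|_\infty$ in the forced one. Hence $r\ge r_1/2-o(1)$ and $s\ge s_2/2-o(1)$ as $T\to\infty$.

The period is therefore a third quantity in the tradeoff. In view of Proposition 1(c), define
$$r^*(T,k)=\sup\{r:\ \text{the policy has period }T\text{ and }s\ge e^{-k}M^{-L}\},$$
with $\sup\emptyset=0$.

**Problem 1 (Limits).** Bound $r^*(T,k)$ from above.

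**Problem 2 (Design).** Find policies that attain the bound.

Both answers involve the function
$$\Phi_\chi(T,k)=\min\Big\{1,\ \frac{T+k}L,\ e^{\chi T}\frac{k^2}{L^2}\Big\}.$$

## 4. Results

### 4.1 Problem I: Limits

The matrix $P$ need not be reversible, so test functions do not bound $r$. We use instead the classical link between traces and return probabilities. It implies that the walk leaves most branches of the hierarchy quickly. Let $\tau_v$ be the time needed to leave $S_v$, and put
$$\ell_0=\lceil L/2\rceil,\qquad t_0=\frac{\log N}r,\qquad\kappa=\frac1{8(M+2)},\qquad c_0=\frac{\kappa\log2}8.$$

**Proposition 2.** *Suppose that $1\le T\le c_0L$ and $r\ge L^{-2}$. There is a set $\mathcal G$, consisting of at least half of the leaders of layer $\ell_0$ and all leaders below them, such that for $v\in\mathcal G$:*

(a) *$\mathbb P_{x,\sigma}(\tau_v>t)\le2(M+1)e^{2T-\kappa rt}$ for all $x\in U_v$, all $\sigma$ and $0<t\le t_0$;*

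(b) *$\mathbb E_{x,\sigma}\tau_v\le2Lt_0$ for all $x\in S_v$ and all $\sigma$;*

(c) *$\sup_{x\in S_v,\sigma}\mathbb E_{x,\sigma}e^{\lambda\tau_v}<\infty$, where $\lambda=cr/T\le1$.*

*Proof.* See Appendix A. ∎

The next statement turns bounds on excursions into bounds on stationary mass.

**Proposition 3.** *Let $v\in\mathcal G$, and let $\varphi(x,t)\ge0$ be continuous and $T$-periodic in $t$. Then*
$$\langle\varphi\rangle_v:=\frac1T\int_0^T\sum_{x\in S_v}\pi_x(t)\varphi(x,t)\,dt\ \le\ \bar\pi_v\,\sup_\sigma\mathbb E_{v,\sigma}\int_0^{\tau_v}\varphi(X_{\sigma+t},\sigma+t)\,dt.$$

*Proof.* Let $f(x,\sigma)$ be the expectation on the right, started from $x\in S_v$. Set $f=0$ elsewhere, and let $y$ be the parent of $v$. The function $\partial_tf+Qf$ equals $-\varphi$ on $S_v$, equals $Q_{yv}(t)f(v,t)$ at $y$, and vanishes at all other nodes.

Integrating $\frac d{dt}(\pi^\top f)=\pi^\top(\partial_tf+Qf)$ over a period shows that $\langle\varphi\rangle_v$ is the time average of $\pi_yQ_{yv}f(v,\cdot)$. The mass of $S_v$ is periodic, so $\pi_yQ_{yv}$ has the same average as $\pi_vQ_{vy}$. That average is at most $\bar\pi_v$. ∎

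**Theorem 1.** *For all sufficiently large $L$ and all $T,k\ge1$,*
$$r^*(T,k)\le C\,\Phi_2(T,k).$$

*Proof.* Take a policy with $s\ge e^{-k}M^{-L}$. The claim is immediate if $r<L^{-2}$, and it follows from $r\le2$ if $T>c_0L$. Otherwise Proposition 2 applies. Let $F'$ be the part of the frontline below $\mathcal G$. By Proposition 1(c),
$$\bar\pi(F')\ge e^{-k}/(2\gamma).\tag{1}$$

*Step 1: the linear bound.* Let $v\in\mathcal G$ lie in layer $\ell_0$. Its distance from $F$ is at least $L$. The probability of making $L$ jumps in time $L/3$ is at most $e^{-L+(e-1)L/3}\le e^{-L/3}$. Also $L/3\le t_0$ and $\kappa r\le1$. By Proposition 2(a), the walk from $v$ therefore reaches $F$ before leaving $S_v$ with probability at most $Ce^{2T-\kappa rL/3}$.

After reaching $F$, it remains in $S_v$ for an expected time of at most $2Lt_0\le CL^4$. Apply Proposition 3 to the indicator of $F$, and sum over these $v$. This gives $\bar\pi(F')\le CL^4e^{2T-\kappa rL/3}$. By (1),
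$$r\le C(T+k+\log L)/L.\tag{2}$$

*Step 2: a recursion across layers.* Put $\varepsilon=e^{-T}$. For $v\in\mathcal G$, define
$$H_v(x,\sigma)=\mathbb E_{x,\sigma}e^{\lambda\tau_v},\quad G_v=\sup_\sigma H_v(v,\sigma)-1,\quad a_v=\bar\pi(U_v),\quad b_v=\langle\lambda H_v\rangle_v.$$
By the Markov property,
$$\mathbb E_{v,\sigma}\int_0^{\tau_v}\lambda H_v(X_{\sigma+t},\sigma+t)\,dt=\mathbb E_{v,\sigma}\int_0^{\tau_v}\lambda e^{\lambda(\tau_v-t)}dt=H_v(v,\sigma)-1.$$
Proposition 3 thus gives $b_v\le a_vG_v$. Every frontline node has positive mass, so $b_v>0$, and hence $a_v>0$.

To leave $S_v$, the walk must visit $v$, where it may wait for any phase. Therefore $H_v\ge1+\varepsilon G_v$ throughout $S_v$. If $v'$ is a leader directly below $U_v$, the strong Markov property at $\tau_{v'}$ gives $H_v\ge(1+\varepsilon G_v)H_{v'}$ on $S_{v'}$. Averaging these inequalities yields
$$\lambda a_v+\sum_{v'}b_{v'}\le\frac{b_v}{1+\varepsilon G_v}\le\Big(\frac1{b_v}+\frac\varepsilon{a_v}\Big)^{-1}.$$
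The last expression is concave and homogeneous of degree one in $(a_v,b_v)$, so it is superadditive. Let $A_\ell$ and $B_\ell$ be the sums of $a_v$ and $b_v$ over the leaders of $\mathcal G$ in layer $\ell$, and let $B_{L+1}=0$. Then
$$\lambda A_\ell+B_{\ell+1}\le\Big(\frac1{B_\ell}+\frac\varepsilon{A_\ell}\Big)^{-1},\qquad\ell_0\le\ell\le L.\tag{3}$$

*Step 3: the quadratic bound.* Let $m=\lfloor L/4\rfloor$, so that $\ell_0+2m\le L$. For $\ell<L$, (3) implies $1/B_{\ell+1}\ge1/B_\ell+\varepsilon/A_\ell$. Since $\sum_\ell A_\ell\le1$, the Cauchy–Schwarz inequality gives $B_{\ell_0+m}\le1/(\varepsilon m^2)$.

With $z=A_\ell/B_\ell$, (3) also implies
$$\frac{B_{\ell+1}}{B_\ell}\le\frac z{z+\varepsilon}-\lambda z=1+\lambda\varepsilon-\frac\varepsilon{z+\varepsilon}-\lambda(z+\varepsilon)\le\big(1-\sqrt{\lambda\varepsilon}\big)^2.$$
Use this on the remaining layers, and put $\xi=m\sqrt{\lambda\varepsilon}$. By (1), and by (3) at $\ell=L$,
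$$\frac{e^{-k}}{2\gamma}\le A_L\le\frac{B_L}\lambda\le\frac{e^{-2\xi}}{\xi^2}.$$
Thus $\xi\le Ck$. Since $\lambda=cr/T$, we obtain
$$r\le CTe^Tk^2/L^2\le Ce^{2T}k^2/L^2.\tag{4}$$

It remains to remove $\log L$ from (2). It is absorbed into the constant if $T+k\ge\frac12\log L$. Otherwise $e^{2T}k^2\le L$, and (4) gives $r\le C/L$. Together with $r\le2$, this proves the theorem. ∎

### 4.2 Problem II: Design

For long periods, the two original parameters suffice. The policy below gathers the walk near the top and then spreads it out, as in the time-varying chain of Olesker-Taylor and Zanetti (2021). The bottom-up rate requires something more: the walk must explore many different frontline nodes in each period.

**Theorem 2.** *For all sufficiently large $L$ and every $T\ge CL$, there is a policy of period $T$ that uses only $W_{2M,\,1/2}$ and $W_{3M/4,\,4/3}$ and has $r\ge c$ and $s\ge cM^{-L}$.*

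*Proof.* Use each matrix in turn for a time $t\in[C_1L,2C_1L]$, where $C_1$ is large and $T/(2t)$ is an integer.

Both matrices have $\alpha\beta=M$. The distance $d(X)$ from the top leader is then a birth–death chain with rates between $c$ and $1$. At interior points, its rate of increase is $\beta$ times its rate of decrease. Each matrix is reversible for the masses $\mathfrak m_x=(M+\alpha)(\beta/\alpha)^\ell$ at the leaders of layer $\ell$ and $\mathfrak m_x=(M+\beta)(\beta/\alpha)^\ell$ at its members.

For $\beta=1/2$, the function $f=2^{d/2}$ satisfies $Qf\le-cf$ away from the top leader. Deleting that node from $-Q$ therefore leaves eigenvalues of at least $c$. By interlacing, the spectral gap $g$ is at least $c$. The stationary law $\nu$ has $\min\nu\ge e^{-CL}$. The reversible bound $|e^{tQ}(x,y)/\nu_y-1|\le e^{-gt}/\min\nu$ (Levin and Peres, 2017, Ch. 20) gives
$$e^{tQ}\ge(1-e^{-ct})\mathbf 1\nu^\top.\tag{5}$$
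Multiplying by the transition matrix of the second phase and applying Proposition 1(a) yields $r\ge c$.

Now let $\beta=4/3$, and start this phase from $\nu$. The drift of $d(X)$ is at least $c$ outside $F$ and at least $-1$ on $F$. Since $d\le2L$ and $C_1$ is large, the expected time in $F$ is at least $ct$. By symmetry, $\mathbb E_\nu Z_i(t)\ge ctM^{-L}$ for each $i\in F$.

Started from $i$, the expected time at $i$ before reaching the top leader equals $\mathfrak m_i$ times the effective resistance between these nodes, for conductances $\mathfrak m_xW_{xy}$ (Levin and Peres, 2017, Ch. 9). Because $\beta/\alpha=16/(9M)<1$, the direct path bounds this product by $C$. After the top is reached, symmetry bounds the further expected time at $i$ by $tM^{-L}$. Hence $\mathbb E_iZ_i(t)\le C$.

The Markov property and Jensen's inequality now give
$$\mathbb E_\nu[1-e^{-\gamma Z_i(t)}]=\gamma\int_0^t\mathbb P_\nu(X_{t'}=i)\,\mathbb E_ie^{-\gamma Z_i(t-t')}\,dt'\ge ctM^{-L}.$$
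By (5) and Proposition 1(b), $s\ge cM^{-L}$. ∎

Shorter periods need another mechanism. A unit contains a triangle, so upward and downward traffic can pass each other inside it, as trains do at a siding. This lets the hierarchy emulate banded Markov chains.

**Proposition 4.** *Let $m\ge2$, $h$ and $w$ be positive integers with $2m-1\le w\le(2m-1)h$. Let $K$ be an $m\times m$ stochastic matrix with $K_{ab}=0$ for $|a-b|>4$. In a hierarchy with $w$ layers, there are disjoint node sets $V_1,\dots,V_m$, where $V_1$ is the top leader and $V_m$ is the frontline, and a stochastic matrix $\tilde K$ such that:*

(a) *every row of $\tilde K$ is supported on $\bigcup_aV_a$;*

(b) *$\tilde K(x,V_b)=K_{ab}$ for $x\in V_a$;*

(c) *the uniform laws $\omega_a$ on $V_a$ satisfy $\omega_a\tilde K=\sum_bK_{ab}\omega_b$, and for $a\le2$ every row indexed by $V_a$ equals this law;*

(d) *some finite sequence of admissible matrices, run for a total time of at most $C_0h$, has transition matrix at least $(1-C_0e^{-h})\tilde K$. Here $C_0\ge1$ is absolute.*

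*Proof.* See Appendix B. ∎

Our policies repeat a *round*, made of this sequence and two further time units. If $T\ge C_0h+2$, we pad the round with idle time ($W=I$) to the length
$$T'=T/\lfloor T/(C_0h+2)\rfloor\le Ch.$$
The policy then has period $T$. In these constructions, $P$ denotes the transition matrix of one round.

We first emulate a chain that forgets its initial state in finite time. It is a banded relative of the winning streak chain (Levin and Peres, 2017).

**Proposition 5.** *For $T\ge C\log L$, some policy of period $T$ has $r\ge c\min\{1,T/L\}$ and $s\ge cL^{-2}M^{-L}$.*

*Proof.* Let $h=\min\{\lfloor(T-2)/C_0\rfloor,L\}$, $n=\lceil L/h\rceil$, $p=1/(4n)$ and $q=1-p$. Take $m=3n+2$ states, in the order
$$\mathsf o,\ \mathsf z,\ \mathsf u_1,\mathsf v_1,\mathsf d_1,\ \dots,\ \mathsf u_n,\mathsf v_n,\mathsf d_n.$$
With $\mathsf d_0=\mathsf u_0=\mathsf o$ and $\mathsf v_0=\mathsf z$, define $K$ as follows.

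- For $0\le j<n$, the state $\mathsf d_j$ moves to $\mathsf u_j,\mathsf u_{j+1},\mathsf d_{j+1}$ with probabilities $p,pq,q^2$.
- For $j\ge1$, the state $\mathsf u_j$ moves to $\mathsf u_{j-1}$, and $\mathsf v_j$ moves to $\mathsf v_{j-1}$.
- The state $\mathsf d_n$ moves to $\mathsf v_{n-1}$.
- The state $\mathsf z$ moves to $\mathsf o$ with probability $p$, and otherwise stays.

From either $\mathsf o$ or $\mathsf z$, the next visit to $\mathsf o$ occurs at step $t$ with probability $pq^{t-1}$. So the chain is at $\mathsf o$ with probability exactly $p$ at every step $t\ge1$.

The chain leaves $\{\mathsf o,\mathsf z\}$ only from $\mathsf o$, and a path avoiding this pair has at most $2n-1$ states. Decompose at the last visit to the pair. It follows that, from either starting state, the law at every step $t\ge2n$ is the same law $\nu$. It satisfies $\nu(\mathsf d_n)=pq^{2n}\ge1/(8n)$.

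Proposition 4 applies with $w=L$. From any node, $\tilde K$ reaches $V_1\cup V_2$ within $2n$ steps. By part (c), every row of $\tilde K^{4n}$ therefore equals $\sum_a\nu_a\omega_a$. Our assumption on $T$ gives $4nC_0e^{-h}\le e^{-h/2}$, so
$$P^{4n}\ge(1-e^{-h/2})\tilde K^{4n}.$$
These $4n$ rounds take time at most $CL$, and Proposition 1(a) gives $r\ge ch/L$.

Keep the extra time of each round idle. The walk spends the last time unit of round $4n$ at a given $i\in F$ with probability at least $M^{-L}/(16n)$. Proposition 1(b) gives the bound on $s$. ∎

When $T$ is much smaller than $\log L$, the emulation errors accumulate over the depth. We then emulate only within short segments, and correct the errors exactly at the bridges between them. The same construction exploits large values of $k$.

**Proposition 6.** *There are constants $w_0\in\mathbb N$ and $C_2$ with the following property. For every integer $w\in[w_0,L-1]$, every $\theta\in[1/L,1/2]$ and every $T\ge C_2\log w$, some policy of period $T$ has*
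$$r\ge c\,\theta^2/w,\qquad s\ge L^{-C}e^{-2\theta L/w}M^{-L}.$$

*Proof.* See Appendix C. ∎

**Theorem 3.** *There is a constant $T_0$ such that, for all sufficiently large $L$, all $T\ge T_0$ and all $k\ge C\log L$,*
$$c\,\Phi_c(T,k)\le r^*(T,k)\le C\,\Phi_2(T,k).$$

*Proof.* The upper bound is Theorem 1. If $T>k$, the lower bound follows from Proposition 5. Suppose that $T\le k$. Take $T_0=\max\{1,C_2\log w_0\}$ and
$$k'=\min\{k,L/w_0\},\qquad w=\big\lfloor\min\{e^{T/C_2},L/k'\}\big\rfloor,\qquad\theta=\frac{k'w}{4L}.$$
These values satisfy the hypotheses of Proposition 6. It gives $s\ge L^{-C}e^{-k/2}M^{-L}$, which is at least $e^{-k}M^{-L}$ when $k/\log L$ is large enough. It also gives
$$r\ge c\,\frac{k'^2w}{L^2}\ge c\min\Big\{1,\ \frac kL,\ e^{T/C_2}\frac{k^2}{L^2}\Big\}.$$
Since $k\ge(T+k)/2$, this is the claimed bound. ∎

As $L=\Theta(\log N)$, the three theorems give thresholds at periods of order $\log N$ and $\log\log N$.

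**Corollary 1.** *Fix $M$ and $\gamma$, and let $L\to\infty$.*

(i) *A period of order $\log N$ suffices for $r=\Omega(1)$ and $s=\Omega(1/N)$. Policies with $r=\Omega(1)$ and $s\ge N^{-1-o(1)}$ must have period $\Omega(\log N)$.*

(ii) *Let $k$ be a sufficiently large fixed multiple of $\log L$. Then*
$$r^*(T,k)=\begin{cases}\Theta\big((\log L)^2/L^2\big)&\text{for fixed }T\ge T_0,\\ o(1/L)&\text{for }1\le T\le\frac13\log L,\\ \Theta(T/L)&\text{for }C\log L\le T\le L.\end{cases}$$

## 5. Conclusion

In deep hierarchies of fixed breadth, the tradeoff identified by Zino et al. (2026) persists for all static stochastic weights, and for all periodic ones whose period is of smaller order than the depth. At a large enough multiple of the depth, switching their two parameters removes it up to constant factors.

Three questions remain. We have not determined the constant in $e^{\Theta(T)}$. For periods below the range of Theorem 2, we have not shown that Theorem 1 is sharp when $k=o(\log L)$. Finally, the short-period policies treat the members of a unit differently, and the best short-period policy that uses only $\alpha(t)$ and $\beta(t)$ may be slower.

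## Appendix A. Proof of Proposition 2

*Late returns are rare at most nodes.* Let $t_1=(L+1)t_0$ and $t_2=(2\log N+1)(t_1+T)\le CL^5$. If $jT\ge t_0$, then $\operatorname{tr}P^j\le1+Ne^{-rjT}\le2$. Hence the numbers
$$g(x)=\sum_{j:\ t_0\le jT\le t_2}P^j(x,x)$$
sum to at most $2t_2$. Call $x$ *bad* if $g(x)>N^{-1/4}$. There are at most $CL^5N^{1/4}$ bad nodes, whereas layer $\ell_0$ has at least $cN^{1/2}$ leaders. So at least half of the disjoint sets $S_v$, for $v$ in that layer, contain no bad node. Let $\mathcal G$ consist of all leaders in these sets.

Let $q_x(t)$ be the supremum over $\sigma$ of the $\mathbb P_{x,\sigma}$-probability that the walk is at $x$ after some delay in $[t,t_1]$. We claim that, if $x$ is not bad,
$$q_x(t)\le e^{2T-rt/8},\qquad0<t\le t_0.\tag{6}$$
This is trivial for $t<1/r$. Otherwise let $J=\lceil t_0/t\rceil\le2t_0/t\le2\log N$.

Fix $\sigma$ and start at $x$ at time 0. Require the walk to do the following $J$ times: wait for phase $\sigma$, then be at $x$ after a delay in $[t,t_1]$, stopping at the first such moment. Finally, require it to wait for the next multiple of $T$. The total duration lies in $[t_0,t_2]$. The strong Markov property and a supremum over $\sigma$ give $g(x)\ge e^{-(J+1)T}q_x(t)^J$. Therefore $q_x(t)\le e^{2T}N^{-1/(4J)}$, which implies (6).

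*Parts (a) and (b).* At $t=t_0$, the bound in (a) equals $\eta:=2(M+1)e^{2T}N^{-\kappa}$, and $\eta\le N^{-\kappa/2}$. We prove (a) by induction, upward from layer $L$.

From any node of $S_v$, the walk reaches $U_v$ through fewer than $L$ successive exits from smaller sets $S_{v'}$, each started in $U_{v'}$. By induction, it does so within time $Lt_0$ with probability at least $1-L\eta\ge1/2$. For $x\in U_v$, it follows that $\mathbb P_{x,\sigma}(\tau_v>t)$ is at most twice the probability of being in $U_v$ after some delay $t'\in[t,t_1]$.

A walk that leaves $U_v$ from a node can re-enter only at that node. On the event just described, $[0,t']$ is thus covered by at most $M+1$ intervals, each running from the first to the last visit to one node of $U_v$ during $[0,t']$. Some node $y\in U_v$ is consequently occupied after a delay in $[t/(M+2),t_1]$ from its first visit. The strong Markov property at first visits gives
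$$\mathbb P_{x,\sigma}(\tau_v>t)\le2\sum_{y\in U_v}q_y\Big(\frac t{M+2}\Big),$$
and (6) proves (a).

From any node of $S_v$, the time $\tau_v$ is a sum of at most $L$ exit times, each satisfying (a) conditionally on the past. So $\mathbb P_{x,\sigma}(\tau_v>Lt_0)\le L\eta\le1/2$. Iterating gives (b).

*Part (c).* Let $A=2T+\log(2M+2)$ and $\lambda_1=\kappa r/A$. Let $D$ be one of those exit times. Conditionally on the past, $\min\{D,t_0\}$ is stochastically dominated by $(A+E)/(\kappa r)$, where $E$ is a standard exponential variable. Since $A\ge2$, the conditional mean of $e^{\lambda_1\min\{D,t_0\}}$ is at most $2e\le e^2$. Hence, uniformly in $x\in S_v$ and $\sigma$,
$$\mathbb P_{x,\sigma}(\tau_v>3L/\lambda_1)\le L\eta+e^{2L-3L}\le e^{-cL}.$$
Iterating shows that $\tau_v$ has a uniform exponential tail with rate at least $c\lambda_1$. Since $A\le CT$, this proves (c). ∎

## Appendix B. Proof of Proposition 4

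*Moves.* If $W$ is admissible and $W^{6h+1}=W^{6h}$, call $W^{6h}$ a *move*. Running $W$ for time $12h$ gives
$$e^{12h(W-I)}\ge\mathbb P\big(\mathrm{Poisson}(12h)\ge6h\big)\,W^{6h}\ge(1-e^{-h})W^{6h}.$$
For (d), it therefore suffices to make $\tilde K$ a product of an absolutely bounded number of moves. Nodes that take no part in a move have self-loops of weight one. Moves on disjoint node sets combine into a single move.

*Gates.* Choose integers $0=l_0<l_1<\dots<l_{2m-1}=w$ with gaps of at most $h$. Let *wire* 0 be the top leader. For $j\ge1$, let wire $j$ be the set of members of layer $l_j$. A *gate* on wires $j-1$ and $j$ consists of the following moves.

1. Send wire $j-1$ down to the leaders of layer $l_j$, with each leader on the way choosing a member uniformly.
2. In each unit of layer $l_j$, send all members to the first member.
3. Use the now empty second member as a spare node. To *exchange* the leader and the first member, use three moves through the spare. To *transfer* from one to the other with probability $p$, send the source to the spare, and from there to the target or back with probabilities $p$ and $1-p$.
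4. Send every member of these units to a uniform member of its unit.
5. Send the leaders of layer $l_j$ up to wire $j-1$.

A gate performs the stated exchange or transfer on wire labels, whatever the starting node on the wire. It maps uniform laws on wires to mixtures of such laws. It involves only the two wires and the nodes between them. Conjugating by exchanges gives the same operations for wires at any bounded distance.

*The matrix $\tilde K$.* Assign wires $2a-2$ and $2a-1$ to state $a$. Let $V_a$ be the first of them for $a<m$, and the second for $a=m$. Call the other one $V'_a$. Define $\tilde K$ by four stages.

1. Send each node outside $\bigcup_aV_a$ up to the nearest $V_a$. This takes at most $6h$ steps.
2. Exchange $V_1$ and $V_2$ twice. As $V_1$ is a single node, a walk in $V_2$ becomes uniform on $V_2$.
3. For $d=-4,\dots,4$ in turn, transfer from $V_a$ to $V'_{a+d}$ with probability $K_{a,a+d}/\sum_{d'\ge d}K_{a,a+d'}$. Omit transfers whose numerator is zero or whose target does not exist. Values of $a$ that agree modulo 5 involve disjoint ranges of wires, and are treated simultaneously.
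4. Exchange $V'_a$ and $V_a$ for every $a$.

After the third stage, a walk from $V_a$ lies in $V'_b$ with probability $K_{ab}$. Properties (a)–(c) follow, and the number of moves is absolutely bounded. ∎

## Appendix C. Proof of Proposition 6

*The policy.* Split layers $2,\dots,L$ into bands of between $w$ and $2w$ layers. Call each connected component of a band a *segment*. Let $U$ be the top unit. Put $h=\lceil\log(4C_0w)\rceil$ and $m=\lceil w/h\rceil+1$. If $w_0$ and $C_2$ are large, then Proposition 4 applies to every segment, and
$$T\ge C_0h+2,\qquad mh\le3w,\qquad mC_0e^{-h}\le1/4.$$
Let $K$ be the cycle $1\to3\to5\to\dots\to4\to2\to1$ through all $m$ states. A round has three phases.

1. Every segment emulates $K$. Meanwhile $U$ uses the uniform weights $1/(M+1)$ for one time unit.
2. All nodes idle for at least one time unit.
3. For one time unit, only the bridges above the segments are active. Over this phase, the top leader of a segment passes to its parent $b$ with probability $1/8$, and $b$ passes down with a probability $p_b\le1/4$ chosen below.

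The active bridges are disjoint. Each is a two-state chain, and weights of sum $-\log(7/8-p_b)<1$, in the ratio $1/8:p_b$, realize these probabilities.

*Excursions.* Let $v$ be the top leader of a segment with $w'$ layers. An *excursion* from $v$ starts at $v$ at the beginning of a round. It lasts until a round ends at the parent of $v$. Let $D_v$ be its length in rounds.

Record the position after phase 1 in those rounds that the excursion spends in this segment. An excursion into a lower segment returns the walk to the member it left. So the record is a Markov chain whose law *does not depend on any $p_b$*. It is stopped with probability $1/8$ at each visit to $v$. Before this stopping is imposed, each path of at most $m$ steps has at least $3/4$ of its probability under $\tilde K$.

Let $n_1$ be the length of the record, and $n_2$ its number of visits to the bottom members of the segment. Under $\tilde K$, the walk reaches $v$ within $m$ steps from any node. From a bottom member, it does so before returning to the bottom. Hence, from any starting node in the segment,
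$$\mathbb P(n_1>jm)\le(29/32)^j,\qquad\mathbb P(n_2>j)\le(29/32)^j.\tag{7}$$

In an excursion, the record departs from $v$ eight times on average. After each departure, it visits a given bottom member $b$ before returning to $v$ with probability at least $\frac34M^{-w'}$. The expected number $E_b$ of visits to $b$ is therefore at least $6M^{-w'}$. If there is a segment below $b$, set
$$p_b=(1-\theta)M^{-w'}/E_b\le1/6.$$
The expected number of lower excursions launched through $b$ is then *exactly* $(1-\theta)M^{-w'}$. Their total number $n_3\le n_2$ has mean $1-\theta$, or is zero in the last band.

*An exponential moment.* Put $\phi=c_1\theta$ and $\mu=\phi^2/m$, with $c_1$ small. We show that $\mathbb Ee^{\mu D_v}\le e^\phi$, by induction upward over the bands.

Given the record and the launches, the lower excursions are independent. Use the induction hypothesis, then (7) and the inequality $e^y\le1+y+y^2e^y$ for $y\ge0$. This gives
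$$\mathbb Ee^{\mu D_v}\le\mathbb Ee^{\mu n_1+\phi n_3}\le1+\phi(1-\theta)+C\phi^2\le e^\phi\le2.\tag{8}$$
By (7), the corresponding moment from any other starting node in the segment is at most $C$. For the members $b$ of $U$, set $p_b=\mu/4$.

*The coordination rate.* Let $\Psi(x)$ be the expectation of $e^{\mu\tau}$ from $x$, where $\tau\ge0$ counts the rounds until the walk, observed between rounds, lies in $U$. Then $1\le\Psi\le e^{CL}$. Outside $U$, we have $P\Psi=e^{-\mu}\Psi\le(1-\mu/2)\Psi$. On $U$, we have $\Psi=1$ and, by (8), $P\Psi\le1+\mu/4$.

Following Hairer and Mattingly (2011), consider
$$[f]=\max_{x,y}\frac{|f(x)-f(y)|}{\Psi(x)+\Psi(y)},$$
which is a norm modulo constants. If $x$ and $y$ are not both in $U$, then
$$|Pf(x)-Pf(y)|\le[f]\big(P\Psi(x)+P\Psi(y)\big)\le(1-\mu/8)[f]\big(\Psi(x)+\Psi(y)\big).$$
If both are in $U$, phase 1 multiplies the difference of their laws by $e^{-1}$. The left side is then at most $2e^{-1}(1+\mu/4)[f]$, so the final bound still holds. Thus $|\lambda_2(P)|\le1-\mu/8$, and
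$$r\ge\frac\mu{8T'}\ge\frac{c\,\theta^2}w.$$

*The bottom-up rate.* Fix $i\in F$, and let $J=\lceil C_3L/\mu\rceil$ with $C_3$ large. Since $\Psi\le e^{CL}$, the walk reaches $U$ within $J$ rounds with probability at least $1/2$. In the next round, it enters the top leader $v$ of the first segment on the way to $i$ with probability at least $c\mu$.

Let $Y\le D_v$ count the idle phases that this excursion spends at $i$. Multiplying the expected numbers of launches along the path to $i$, and using $E_i$ in the last band, gives
$$\mathbb EY\ge\varrho:=(1-\theta)^{L/w}M^{-L}\ge(2M)^{-L}.$$
By (8), $\mathbb E[D_v;\,D_v>J]\le(4/\mu)e^{-\mu J/2}$. This is at most $\varrho/2$, because $1/\mu\le CL^3$ and $C_3$ is large. Therefore
$$\mathbb P(Y\ge1,\ D_v\le J)\ge\frac{\mathbb E[Y;\,D_v\le J]}J\ge\frac\varrho{2J}.$$
From every node, the walk thus spends a full time unit at $i$ within $2J+1$ rounds with probability at least $c\mu\varrho/J$. Proposition 1(b) and $1-\theta\ge e^{-2\theta}$ give
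$$s\ge\frac{c\mu\varrho}{J^2T'}\ge L^{-C}e^{-2\theta L/w}M^{-L}.\qquad∎$$
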